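# A short convergence proof for the fuzzy backpropagation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stoeva and Nikov state that their fuzzy backpropagation (FBP) algorithm for single output networks reaches the target in finitely many steps if and only if the target lies between the smallest and the largest input. We give a short, self-contained proof for learning rate $\eta=1$, which follows one number per hidden neuron and uses one telescoping sum. For $0<\eta<1$ the statement is false as written. For the same network, with one fully connected hidden layer, our argument shows that the condition is then necessary and sufficient for convergence in the limit. Both results are also proved for finitely many patterns with a common target and shared weights, each pattern being presented infinitely often.

**Keywords:** Fuzzy backpropagation, Sugeno integral, max-min network, convergence.

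## 1. Introduction

The FBP algorithm of Stoeva and Nikov [5] trains a feedforward network whose neurons aggregate their inputs by the Sugeno integral [6]. The output of such a network stays between its smallest and its largest input, so only targets in this interval can be learned. The main theorem of [5] asserts that every such target is in fact learned. Nikov and Stoeva [4] later gave a quicker version of the algorithm, with convergence conditions for other types of training data. Related work treats finite convergence of another training rule for a fuzzy perceptron [7], and the fitting of a Sugeno integral by relational equations [1].

The argument in [5] follows the activations through both layers and shows that they do not cross the target. It then considers the step at which the weights stop changing, without proving that there is one. For $\eta<1$ there need not be (Section 3.1).

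Our proof looks at one hidden neuron at a time. Among its weights on inputs that are at least the target, we take the largest. This number approaches the target by exactly $\eta$ times the neuron's error whenever the neuron errs in the same direction as the network, and stays fixed otherwise. These errors therefore have a finite sum, and they dominate the error of the network. Telescoping a distance to a solution is a classical device, familiar from relaxation methods [3] and perceptron proofs. Our contribution is the choice of quantity to which it is applied.

## 2. The algorithm and its convergence

### 2.1 The network

We use the network of [5]. It has inputs $x_1,\dots,x_{n_0}$, a layer of $n_1$ hidden neurons each receiving all the inputs, and one output neuron receiving all the hidden activations. The inputs, the weights and the target $t$ belong to $[0,1]$. The initial weights are arbitrary. As in the proofs of [5], the activation function is the identity. We write $\vee$ for maximum and $\wedge$ for minimum.

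A neuron with inputs $z_j$ and weights $w_j$ has the activation
$$a=\bigvee_{G\ne\emptyset}\Big[g(G)\wedge\bigwedge_{j\in G}z_j\Big],$$
where $g(G)=1$ for the full index set and $g(G)=\bigvee_{j\in G}w_j$ for a proper subset. The term of a proper subset is at most the term of the singleton carrying its largest weight. Hence
$$a=\Big(\bigwedge_j z_j\Big)\vee\bigvee_j(z_j\wedge w_j).\tag{1}$$
This is the standard reduction to a weighted maximum [2], with one extra term for the full set. In particular,
$$\bigwedge_j z_j\le a\le\bigvee_j z_j.\tag{2}$$

### 2.2 The learning rule

Fix $0<\eta\le1$. Let $y$ be the output of the network, and let $\delta=|a-t|$ be the error of a neuron with activation $a$. At each step $s=1,2,\dots$ all neurons are updated simultaneously, each with its own $\delta$.

**Case $y<t$ (raising step):** each weight $w<t$ becomes $1\wedge(w+\eta\delta)$.

**Case $y>t$ (lowering step):** each weight $w>t$ becomes $0\vee(w-\eta\delta)$.

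No other changes are made. In particular, nothing moves when $y=t$, and a weight equal to $t$ never moves.

For the analysis, define the *aligned error* of a neuron by
$$e=\begin{cases}\delta&\text{if }(a-t)(y-t)>0,\\0&\text{otherwise.}\end{cases}$$
By (2), $y$ lies between the smallest and the largest hidden activation. So the aligned errors $e_1,\dots,e_{n_1}$ of the hidden neurons satisfy
$$|y-t|\le\bigvee_i e_i.\tag{3}$$

### 2.3 Convergence criteria for single output networks

#### 2.3.1 The case of one training pattern

**Definition 1.** The algorithm *converges finitely* if, from some step on, the weights are constant and $y(s)=t$. It *converges in the limit* if every weight has a limit and $y(s)\to t$.

Finite convergence is the notion used in [5]. The condition proposed there is
$$\bigwedge_j x_j\le t\le\bigvee_j x_j.\tag{4}$$

The first lemma contains the main idea.

**Lemma 1.** Under (4), every hidden neuron satisfies $\sum_s e(s)\le1/\eta$, and its weights have limits.

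**Proof.** Put
$$K=\{j:x_j\ge t\}\neq\emptyset,\qquad u=\bigvee_{j\in K}w_j.$$
In (1), the terms $x_j\wedge w_j$ with $j\in K$ are at most $u$, and one of them is at least $t\wedge u$. All other terms are at most $t$. Thus
$$t\wedge u\le a\le t\vee u,\tag{5}$$
and so $\eta\delta\le|u-t|$. If $a=t$ or $y=t$, then $e=0$ and the neuron is unchanged. Otherwise there are two cases.

* $u\le a<t$. All weights indexed by $K$ are below $t$. A lowering step leaves them alone, and a raising step takes $u$ to $u+\eta\delta\le t$.
* $t<a\le u$. A raising step leaves $u$ unchanged, since the weights it moves end below $t+\eta\delta\le u$. A lowering step takes $u$ to $u-\eta\delta\ge t$, since the weights it does not move are at most $t$.

Therefore $u$ never crosses $t$, and
$$|u(s+1)-t|=|u(s)-t|-\eta e(s).\tag{6}$$
Summing over $s$ gives $\eta\sum_s e(s)\le1$.

By (5), either $a\ge t$ at all steps or $a\le t$ at all steps. So $\delta=e$ at all lowering steps or at all raising steps. Each weight thus moves a finite total distance in one of the two directions. Being bounded, it converges. ∎

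The second lemma explains the special role of $\eta=1$.

**Lemma 2.** If $\eta=1$, the aligned error of a hidden neuron takes only finitely many values.

**Proof.** By (1), $a$ equals an input or a weight. If it equals a weight at a step with $e>0$, that weight moves to exactly $t$ and stays there. This happens at most $n_0$ times. At all other steps $e$ is $0$ or one of the numbers $|x_j-t|$. ∎

**Theorem 1.** Let the network of Section 2.1 be trained on one pattern.

(i) For $\eta=1$, the algorithm converges finitely iff (4) holds.

(ii) For $0<\eta\le1$, it converges in the limit iff (4) holds, and then
$$\sum_{s}|y(s)-t|\le n_1/\eta.\tag{7}$$

**Proof.** By (2), $y$ stays in the closed interval $[\bigwedge_jx_j,\bigvee_jx_j]$, so (4) is necessary in both parts.

Assume (4). Lemma 1 and (3) give (7). Hence $y(s)\to t$, and each output weight moves a finite total distance and so converges. The hidden weights converge by Lemma 1. This proves (ii).

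If $\eta=1$, each $e_i(s)$ tends to $0$ and takes finitely many values, so it is eventually $0$. By (3), eventually $y=t$, and then no weight moves. This proves (i). ∎

#### 2.3.2 The case of several training patterns

Let the patterns $X^m=(x^m_1,\dots,x^m_{n_0})$, $m=1,\dots,M$, have the common target $t$. One pattern is presented at each step, in any order in which each occurs infinitely often. The weights are shared, and $a,y,\delta,e$ refer to the pattern being presented.

**Definition 2.** The algorithm *converges finitely* if, from some step on, the weights are constant and give output $t$ on every pattern. It *converges in the limit* if every weight has a limit and the output on every pattern tends to $t$.

The condition of [5] is that every pattern satisfies (4), that is,
$$\bigvee_m\bigwedge_j x^m_j\le t\le\bigwedge_m\bigvee_j x^m_j.\tag{8}$$

Training on one pattern can increase the error on another (Section 3.2), so it is not enough to apply Theorem 1 to each pattern. Inequalities (3) and (5) concern a single step and remain valid under (8). Lemma 2 keeps its proof, since there are finitely many input values $x_j^m$. In place of $u$ we attach to each neuron the numbers
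$$P=0\vee\bigvee_j(w_j-t),\qquad Q=0\vee\bigvee_j(t-w_j).$$
For a hidden neuron, (5) gives
$$-Q\le a-t\le P.\tag{9}$$

**Lemma 3.** Assume (8). Let $c>0$, and let a hidden or output neuron satisfy $\eta e(s)\le c$ for all large $s$. Then $P(s)<c$ for all large $s$, or the sum of $\delta(s)$ over the lowering steps is finite. The same holds for $Q$ and the raising steps.

**Proof.** Discard finitely many steps, so that $\eta e\le c$ throughout. A lowering step replaces $P$ by $0\vee(P-\eta\delta)$. In a raising step the moved weights end strictly below $t+\eta\delta$. If $a<t$ at that step, then $\eta\delta=\eta e\le c$. If $a\ge t$, the neuron is hidden, and $\eta\delta\le P$ by (9). So at every step
$$P(s+1)\le P(s)\quad\text{or}\quad P(s+1)<c.$$
Thus, once $P<c$, this remains true. If it never happens, $P$ is nonincreasing and drops by exactly $\eta\delta$ at each lowering step, so these drops have a finite sum. Exchanging the two directions gives the statement for $Q$. ∎

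**Theorem 2.** Let the network of Section 2.1 be trained on finitely many patterns with common target $t$, each presented infinitely often.

(i) For $\eta=1$, the algorithm converges finitely iff (8) holds.

(ii) For $0<\eta\le1$, it converges in the limit iff (8) holds.

**Proof.** Necessity again follows from (2). Assume (8), and suppose that some hidden neuron has $L=\limsup_s e(s)>0$. There is a $c>0$ such that
$$\eta e(s)\le c\ \text{ for all large }s,\qquad e(s)\ge c\ \text{ infinitely often}.$$
Indeed, for $\eta<1$ any $c\in(\eta L,L)$ will do, and for $\eta=1$ Lemma 2 allows $c=L$. But by (9), $e\le P\wedge\delta$ at lowering steps and $e\le Q\wedge\delta$ at raising steps. Under either alternative of Lemma 3 this gives $e(s)<c$ for all large $s$, a contradiction.

Hence every $e_i(s)\to0$, and $y(s)\to t$ by (3). If $\eta=1$, Lemma 2 and (3) show that eventually $y(s)=t$. The weights are then constant, and every pattern is presented again, which proves (i).

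For (ii), Lemma 3 now applies to every neuron and every $c>0$. If the errors of a neuron have a finite sum over the lowering steps or over the raising steps, its weights converge as in Lemma 1. Otherwise $P,Q\to0$, and its weights tend to $t$. By continuity of (1), the output on each pattern has a limit. This limit is $t$, because the pattern is presented infinitely often and $y(s)\to t$. ∎

**Remark.** Suppose that further layers of neurons (1) are inserted between the hidden layer and the output neuron. Repeated use of (2) still gives (3) for the first hidden layer, and the analysis of that layer is unchanged. So parts (i) of both theorems hold at any depth. So do the bound (7) under (4) and the conclusion $y(s)\to t$ under (8). For $\eta<1$ we make no claim about the weights of the inserted layers.

## 3. Examples and comparison

In both examples $n_0=2$, $t=1/2$, and all hidden neurons start with the same weights $(w_1,w_2)$. They remain identical, so by (2) the output $y$ is their common activation.

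### 3.1 One training pattern

Take the input $(0,1)$, which satisfies (4), and the initial weights $(0,0)$. By (1), $y=w_2$, and each step replaces $w_2$ by $w_2+\eta(1/2-w_2)$. For $0<\eta<1$ this gives
$$y(s)=\tfrac12-\tfrac12(1-\eta)^{s-1}<t\qquad\text{for all }s.$$
So the finite convergence asserted in [5] fails for every such $\eta$, and the restriction $\eta=1$ in parts (i) cannot be removed. Any positive error goal $\varepsilon$ is still met: by (7), at most $n_1/(\eta\varepsilon)$ steps have $|y-t|\ge\varepsilon$.

### 3.2 Several training patterns

Take $\eta=1$, the patterns $X^1=(1,0)$ and $X^2=(0,1)$, and the initial weights $(0,\,0.4)$. Presenting $X^1$ changes the weights to $(0.5,\,0.9)$. The output on $X^2$ jumps from $0.4$ to $0.9$, so it crosses the target and its error grows. The pattern-by-pattern argument in [5] does not address this interaction, which Lemma 3 controls.

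### 3.3 Comparison with the original proof

The proof of Theorem 1 in [5] uses two non-crossing lemmas. The first is justified by reference to an earlier paper. The second is proved by comparing maximizing subsets in the Sugeno integral at consecutive steps. An induction and an analysis of the assumed final state follow.

Here (3) removes the need to analyse the output neuron, and identity (6) replaces the remaining arguments. Termination, which is assumed in [5], follows from (6) and Lemma 2. We know of no other proof of this theorem. Our description of the variants in [4] rests on its abstract, and we have not compared their proofs with ours.

## 4. Conclusions

For the single output network of Stoeva and Nikov, with arbitrary initial weights, their interval condition is equivalent to:

1. finite convergence, when $\eta=1$;
2. convergence of the output and of all weights in the limit, when $0<\eta\le1$.

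For one pattern both facts come from the telescoping identity (6). One more lemma extends them to finitely many recurring patterns with a common target. For $\eta<1$ finite convergence can fail.

## Appendix: Notation

| Symbol | Meaning |
|---|---|
| $x_j$, $x_j^m$ | input $j$ (of pattern $m$) |
| $t$, $\eta$, $s$ | target, learning rate, step number |
| $y$ | network output, written $a^{(2)}$ in [5] |
| $a$, $w_j$ | activation and weights of the neuron considered |
| $\delta$, $e$ | its error and its aligned error |
| $u$ | its largest weight on an input that is at least $t$ |
| $P$, $Q$ | how far its weights extend above and below $t$ |
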